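\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\om}{\overline m}
\newcommand{\hm}{\widehat m}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fin}{\hfill$\blacksquare$\bigskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Ass}{Assumption}

\begin{document}

\title{\textbf{Sharp Lower Bounds on the Cost \\ of Probing for a Tipping Point}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\'ecamps, Gensbittel, Mariotti, and Villeneuve have solved a singular control problem in which diffusive reserves are extracted under the threat of an unknown tipping point. For some initial reserves, they approach the value only through ever faster extraction. Under their assumptions, we determine what an approximation must cost. If extraction is limited to $n$ lump sums, the least loss is asymptotic to $P/n^2$ when the original problem has an optimal control, and to $\Lambda/n$ when it has none. We obtain $P>0$ from an ordinary differential equation and $\Lambda>0$ in closed form. In the second case, we also find the exact first-order tradeoff between the number of lump sums and a cap on the extraction rate.
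\end{abstract}

\section{Introduction}

One excessive withdrawal can push a resource into a worse regime, and the level at which this happens is rarely known in advance. Often the only way to learn that a level is safe is to visit it. D\'ecamps, Gensbittel, Mariotti, and Villeneuve \cite{DGMV} model this situation as a singular control problem. A decision maker (dm) extracts from reserves that follow a diffusion with volatility $\sigma$. When the reserves first fall to or below a hidden level $Y$, with density $f$, she receives a continuation value $U$ that depends on what is left.

The solution in \cite{DGMV} features a critical level $\om$. Once the reserves have been as low as $\om$, it is optimal to reflect them at a function of their running minimum. Until then, the dm would like to bring them down to $\om$ at once. But where $U'>1$ and $f>0$, a lump sum is wasteful because it may overshoot $Y$, while a gradual descent takes time. We call the set of such levels between $\om$ and the initial reserves the \emph{probing interval}, and write it $(\om,\hm)$. The introduction of \cite{DGMV} announces that this conflict leaves the problem without an optimal control, and that an extraction rate of order $1/\eps$ is $\eps$-optimal. What is proved there is that the payoff converges to the value as the rate tends to infinity \cite[Proposition 7]{DGMV}. That proposition gives no speed of convergence, and does not say whether other controls do better.

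We answer these questions under the assumptions of \cite{DGMV}. These require, in particular, a concave drift whose slope is below the discount rate, a decreasing reverse hazard rate for $Y$, and a concave $U$ with $U'\ge1$ for which tipping is a downgrade. Fix the initial reserves, and let $\ell_n$ be the least loss, relative to the unconstrained value, among all adapted controls that consist of at most $n$ lump sums.

Our first main result covers the case of an empty probing interval, which we show is exactly the case where an optimal control exists. Then $n^2\ell_n$ converges to a positive constant, given by a first-order ordinary differential equation (ode). The budget of $n$ lump sums must be met on every path and over an infinite horizon. The constant is attained by a control under which, for a given running minimum, the size of a lump sum is inversely proportional to the number that remain.

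Our second main result is that a nonempty probing interval changes the exponent:
\begin{align}\label{intro}
\lim_{n\to\infty} n\,\ell_n=\left(\int_{\om}^{\hm}\left[\frac{2}{f(m)[U'(m)-1]}+\frac{\sigma^2(m)}{R(m)}\right]^{-1/2}\dd m\right)^{2},
\end{align}
where $R(m)$, given in \eqref{R}, is the cost per unit of time of waiting at level $m$. The volatility enters this constant even though the descent lasts only for a time of order $1/n$. The reason is that the dm gains from pausing between lump sums: the noise then explores lower levels, and it never overshoots. We obtain \eqref{intro} from a sharp bound for controls that combine $\nu/\eps$ lump sums with a flow of rate at most $k/\eps$. The same bound shows that constant-rate extraction over the probing interval, as proposed in \cite{DGMV}, cannot be improved to first order with the same cap and $o(1/\eps)$ lump sums. Any $\nu>0$ improves the constant, but not the order.

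\paragraph{Related Literature}

Experimentation with an unknown threshold is a classical theme in resource economics; see Diekert \cite{Diekert} and the references in \cite{DGMV}. Singular control of a diffusion and its running minimum has also been studied by Ferrari and Rodosthenous \cite{FR} and by Dai, Guan, Liang, and Luo \cite{DGLL}, who obtain verification theorems and solve dividend problems. We know of no earlier lower bound on the loss from restricting the controls in this class of problems.

For a known ruin level, Jeanblanc-Picqu\'e and Shiryaev \cite{JS} solve the dividend problem with a bounded rate and with a fixed cost per payment. {\O}ksendal \cite{Oksendal} shows that small intervention costs can have a disproportionate effect on the value. Our method, which is to perturb the frictionless value function by the solution to a local problem, comes from the theory of small transaction costs; see Soner and Touzi \cite{ST} and Altarovici, Muhle-Karbe, and Soner \cite{AMS}. Cai, Rosenbaum, and Tankov \cite{CRT} prove general asymptotic lower bounds for tracking a target. In these three papers, the constrained control follows a frictionless optimum or a given target. Here there is nothing to follow on the probing interval, and the local problem minimizes a cost per unit of distance explored. Two further ingredients are classical: the cubic expansion of a value function at a reflecting boundary, and martingales of Az\'ema--Yor type \cite{AY}.

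\medskip

Section 2 recalls the model and the results of \cite{DGMV} that we use. Section 3 expresses the loss of an arbitrary control. Sections 4 and 5 prove the two main results, and Section 6 discusses their scope.

\section{Problem Formulation}

\paragraph{Reserves and Controls}

Let $B$ be a Brownian motion with augmented filtration $(\mathcal F_t)_{t\ge0}$, and fix initial reserves $x>0$. A \emph{control} is an adapted, nondecreasing, right-continuous process $L$ with $L_{0-}=0$ and $\Delta L_t\le (X_{t-})^+$, where
\begin{align*}
\mathrm dX_t=\mu(X_t)\dd t+\sigma(X_t)\dd B_t-\mathrm dL_t,\qquad X_{0-}=x.
\end{align*}
A \emph{lump sum} is a jump of $L$. Let $M_t:=x\wedge\inf_{s\le t}X_s$, with $M_{0-}:=x$, and let $\tau_y:=\inf\{t\ge0:X_t\le y\}$. A superscript $c$ denotes the continuous part of a process. We write $z$ for the current reserves, $m$ for their minimum, and $\CL:=\frac12\sigma^2(z)\partial_{zz}+\mu(z)\partial_z$.

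\paragraph{The Tipping Point}

The level $Y$ is independent of $B$ and has distribution function $F$. On $\{Y\ge x\}$ the system has already tipped at time $0$. As in the Markovian problem of \cite{DGMV}, we therefore consider, for a discount rate $r>0$,
\begin{align*}
V(x;L):=\EE\left[\left(\int_{[0,\tau_Y]}\ee^{-rt}\dd L_t+\ee^{-r\tau_Y}U(X_{\tau_Y})\right)\mathbf 1_{Y<x}\right],\qquad V(x):=\sup_LV(x;L).
\end{align*}
Discounted terms at an infinite time are zero. The following assumptions, which restate Assumptions 1--5 of \cite{DGMV}, are in force throughout.

\begin{Ass}
On an interval $(\alpha,\infty)$ with $\alpha<0$ and natural endpoints, $\mu$ and $\sigma$ are Lipschitz with Lipschitz derivatives, and $\sigma>0$. On $[0,\infty)$, $\mu$ is twice differentiable and concave, with $\sup\mu'<r$ and $\mu(0)>rU(0)$.
\end{Ass}

\begin{Ass}
$F$ has a density $f$ that is Lipschitz and positive on an interval $[0,\overline y]$ and vanishes elsewhere. The ratio $f/F$ is decreasing on $(0,\overline y]$.
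\end{Ass}

\begin{Ass}
$U$ is nonnegative, concave, and $\mathcal C^2$. There is a smallest $u^*\ge0$ such that $U'=1$ on $[u^*,\infty)$, and $(\CL-r)U>0$ on $[0,u^*)$.
\end{Ass}

\paragraph{The Unconstrained Solution}

Let $w(\cdot,a)$ solve $(\CL-r)w=0$ with $w(a,a)=\mu(a)/r$ and $w_z(a,a)=1$. We take four facts from \cite{DGMV}.

\begin{itemize}
\item[(a)] (Proof of Proposition 1.) For every control,
\begin{align*}
V(x;L)=\EE\bigg[&\int_{[0,\tau_0]}\ee^{-rt}F(M_{t-})\dd L_t-\int_0^{\tau_0}\ee^{-rt}U(M_t)f(M_t)\dd M^c_t\\
&+\sum_{t\le\tau_0}\ee^{-rt}U(M_t)[F(M_{t-})-F(M_t)]\bigg].
\end{align*}

\item[(b)] (Propositions 3, 4, 6, 7 and Appendix A.1.) There are $\om>0$ and a continuous nondecreasing function $b$ on $[0,\om]$, locally Lipschitz on $(0,\om]$, with $b(m)>m$ for $m<\om$ and $b(\om)=\om$, such that $V(x)=W(x,x)$, where, for $z\ge m$,
\begin{align*}
W(z,m):=\begin{cases}F(m)\{w(z\wedge b(m),b(m))+[z-b(m)]^+\}&\text{if } m\le\om,\\[1mm]
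W(\om,\om)+(z-m)F(m)+\int_{\om}^m(Uf+F)(u)\dd u&\text{if } m>\om.\end{cases}
\end{align*}
It\^o's formula applies to $W(X,M)$, and $W_m(m,m)=U(m)f(m)$.

\item[(c)] (Proof of Proposition 4, part (3).) The integrand in
\begin{align}\label{R}
R(m):=\int_{\om}^{m}\big\{[r-\mu'(u)]F(u)-[\mu(u)-rU(u)]f(u)\big\}\dd u,\qquad m\ge\om,
\end{align}
is positive on $(\om,\infty)$.

\item[(d)] (Proposition 5.) From a state $(m,m)$ with $m\le\om$, reached at any stopping time, there is a continuous control that keeps $X\le b(M)$ and increases only when $X=b(M)$. We call it \emph{reflection}.
\end{itemize}

We set $b(m):=m$ for $m>\om$ and $R(m):=0$ for $m<\om$, and we let
\begin{align*}
\hm:=\min\{x,u^*,\overline y\},\qquad J(m):=f(m)[U'(m)-1].
\end{align*}
Both $R$ and $J$ are positive and Lipschitz on the probing interval $(\om,\hm)$, which is empty if $\hm\le\om$.

\paragraph{Restricted Controls}

The \emph{loss} of a control is $\ell(L):=V(x)-V(x;L)$. Let $\ell_n$ be the infimum of $\ell(L)$ over controls with $L^c=0$ and at most $n$ jumps almost surely. The dates and sizes of these jumps may depend on the whole past of $B$. All our restrictions bear on extraction before tipping, and leave $U$ unchanged.

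\section{The Loss of a Control}

We first rerun the verification argument of \cite[Lemma 1]{DGMV}, keeping the terms that it discards. By (b),
\begin{align}\label{rho}
\rho(z,m):=-(\CL-r)W(z,m)=R(m)+F(m)\int_{b(m)}^{z\vee b(m)}[r-\mu'(u)]\dd u\ge0.
\end{align}
The function $v=w_z(\cdot,a)$ solves $\frac12\sigma^2v''+(\mu+\sigma\sigma')v'=(r-\mu')v$, with $v(a)=1$ and $v'(a)=0$. The coefficients are locally Lipschitz, and $r-\mu'$ is bounded below by a positive constant. Hence there is $c>0$ such that, uniformly in $m\le\om$ and $z\in[0,\om+1]$,
\begin{align}\label{quad}
c[z-b(m)]^2\le w_z(z,b(m))-1=\gamma(m)[z-b(m)]^2+O(|z-b(m)|^3),
\end{align}
where $\gamma(m):=[r-\mu'(b(m))]/\sigma^2(b(m))$. In particular, $W_z(z,m)\ge F(m)$, with equality exactly when $z\ge b(m)$.

To a lump sum that moves the state from $(z,m)$ to $(z',m')$, where $m'=m\wedge z'$, we assign the cost
\begin{align}\label{Gamma}
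\Gamma:=\int_{z'}^z[W_z(u,u\wedge m)-F(u\wedge m)]\dd u+\int_{m'}^m\!\int_{m'}^y[U'(u)-1]\dd u\,f(y)\dd y.
\end{align}
Both terms are nonnegative. The second is the expected cost of overshooting $Y$. Writing $\Gamma_s$ for the cost of the lump sum at time $s$, define the nondecreasing process
\begin{align*}
S_t:=\int_0^t\ee^{-rs}\rho(X_s,M_s)\dd s+\int_0^t\ee^{-rs}[W_z(X_s,M_s)-F(M_s)]\dd L^c_s+\sum_{s\le t}\ee^{-rs}\Gamma_s.
\end{align*}

\begin{lemma}\label{identity}
For every control, $\ell(L)=\EE[S_{\tau_0}]$. Moreover, for every stopping time $T\le\tau_0$,
\begin{align}\label{tail}
\EE[S_{\tau_0}-S_T]\le\EE[\ee^{-rT}W(X_T,M_T)].
\end{align}
\end{lemma}

\pf Split a jump into a move at constant $m$ and a move along the diagonal. Along the diagonal, $W(u,u)$ has derivative $W_z(u,u)+U(u)f(u)$. Because $F(m)(m-m')=\int_{m'}^m[F(y)+(y-m')f(y)]\dd y$, we obtain
\begin{align*}
W(z,m)-W(z',m')=F(m)(z-z')+U(m')[F(m)-F(m')]+\Gamma.
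\end{align*}
Let $A_t$ be the reward in (a) accumulated up to time $t$. By It\^o's formula and (b), for $t\le\tau_0$,
\begin{align*}
\ee^{-rt}W(X_t,M_t)+A_t+S_t=W(x,x)+\int_0^t\ee^{-rs}\sigma(X_s)W_z(X_s,M_s)\dd B_s.
\end{align*}
Up to $\tau_0$, we have $0\le X_t\le x+\int_0^t\mu(X_s)\dd s+\int_0^t\sigma(X_s)\dd B_s$. By localization and Gronwall's lemma, $\EE[X^2_{t\wedge\tau_0}]$ is locally bounded and $\EE[X_{t\wedge\tau_0}]=O(\ee^{r't})$ for some $r'<r$. Now $W_z$ is bounded, $W$ grows at most linearly, and $W(0,0)=0$. Thus the stochastic integral is a martingale, and the expectation of the first term, stopped at $\tau_0$, tends to $0$ as $t\to\infty$. Both claims follow by monotone convergence, the second because $A$ is nondecreasing. \fin

\begin{proposition}\label{exist}
An optimal control exists if and only if $\hm\le\om$.
\end{proposition}

\pf If $\hm\le\om$, an initial lump sum $(x-\om)^+$ has $\Gamma=0$, and reflection then keeps $S$ at $0$. Conversely, let $\ell(L)=0$. By Lemma \ref{identity}, \eqref{rho}, and (c), the process $M$ spends no time above $\om$, so that $X_0\le\om$ by right continuity. If $\hm>\om$, the second term in \eqref{Gamma} is then positive for the initial jump, a contradiction. \fin

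We shall also need an occupation estimate that is uniform over controls. It is proved in the Appendix.

\begin{lemma}\label{occ}
There are $d_0,C>0$ such that, for all $y\in(0,\om]$, $d\in(0,d_0]$, and every control,
\begin{align*}
\EE\left[\int_0^{\tau_y}\mathbf 1_{X_t<y+d}\dd t\right]\le Cd^2.
\end{align*}
\end{lemma}

\section{Lump Sums When an Optimal Control Exists}

In this section, positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on the data of the problem.

\subsection{The Correction to the Value Function}

We look for a loss of the form $\Psi(z,m)/n^2$, achieved by extracting from about $b(m)+\omega(m)/n$ down to about $b(m)-\omega(m)/n$. For $m\le\om$, let $e_0(\cdot,m)$ and $e_1(\cdot,m)$ be the solutions to $(\CL-r)e=0$ whose value and slope at $b(m)$ are $(1,0)$ and $(0,1)$, respectively. Given a positive function $\omega$, set
\begin{align}\label{Psi}
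\Psi(z,m):=F(m)\gamma(m)\left[\tfrac23\,\omega(m)^3e_0(z,m)+\omega(m)^2e_1(z,m)\right],\qquad P(m):=\Psi(m,m).
\end{align}
The next lemma is proved in the Appendix, where \eqref{ode} is written as a scalar ode for $P$.

\begin{lemma}\label{corr}
There is a unique continuous function $\omega:(0,\om]\to(0,\infty)$ for which $P$ is nonnegative and satisfies
\begin{align}\label{ode}
P'(m)=\Psi_z(m,m),\qquad P(0+)=0.
\end{align}
It is locally Lipschitz and lies between two positive constants. Moreover, $\Psi(z,m)>0$ for $z\ge m$.
\end{lemma}

It follows that $\Psi$ and its first three derivatives in $z$ are $O(F(m))$ for $z\le\om+1$, and we set $\Psi(\cdot,0):=0$. In a fixed basis $(\psi_1,\psi_2)$ of solutions to $(\CL-r)\psi=0$, we have $\Psi(z,m)=\sum_i\alpha_i(m)\psi_i(z)$ with locally Lipschitz coefficients. Equation \eqref{ode} says that $\sum_i\alpha_i'(m)\psi_i(m)=0$ almost everywhere. Because $M$ moves only when $X=M$, integration by parts shows that
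\begin{align}\label{mart}
\ee^{-rt}\Psi(X_t,M_t)\text{ is a local martingale as long as $M\le\om$ and $L$ is constant.}
\end{align}

\begin{proposition}\label{square}
If $\hm\le\om$, then $\lim_{n\to\infty}n^2\ell_n=P(x\wedge\om)>0$.
\end{proposition}

The proof occupies the next two subsections. We often omit the argument $m$ of $b$, $F$, $\gamma$, and $\omega$. Both bounds use the function
\begin{align}\label{K}
K(z,m):=F\int_{b}^z[w_z(u,b)-1]\dd u=\tfrac13F\gamma\,(z-b)^3+O(F|z-b|^4),\qquad m\le\om,
\end{align}
where the expansion holds for $z\le\om+1$. Its positive part $K^+$ vanishes for $z\le b$ and equals $Fw(z,b)-W(z,m)$ for $z\ge b$, so that $(\CL-r)K^+=\rho$. Its negative part $K^-$ gives the cost of a lump sum from $z$ to $z'\ge m$, namely $\Gamma=K^-(z',m)-K^-(z,m)$.

\subsection{The Upper Bound}

If $x>\om$, one lump sum brings the reserves to $\om$ at no cost. We may thus assume that $x\le\om$.

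Fix a large integer $j_0$, depending only on the data. For $j=n,n-1,\ldots,j_0$ in turn, the dm waits until the time $t_j$ at which $X$ reaches
\begin{align*}
\max\{b(M)-\omega(M)/j,\,M\}+2\omega(M)/j,
\end{align*}
and then extracts $2\omega(M)/j$. We set $t_j:=\infty$ if this does not happen before $\tau_0$. She extracts nothing after $t_{j_0}$. Each lump sum starts above $b(M)$ and ends in $[M,b(M)]$. Call it \emph{shifted} if $b(M)-\omega(M)/j<M$.

\subparagraph{Step 1}

Let $\Psi_j:=\Psi(X_{t_j-},M_{t_j})$ and $\pi_j:=\EE[\ee^{-rt_j}\Psi_j]$. By \eqref{Psi}, $\Psi_j=\frac23F\gamma\omega^3[1+O(1/j)]$, and the lump sum at $t_j$ lowers $\Psi$ by $2F\gamma\omega^3j^{-1}[1+O(1/j)]$. It therefore multiplies $\Psi$ by
\begin{align*}
1-3/j+O(j^{-2})=(1-1/j)^3[1+O(j^{-2})].
\end{align*}
The reserves are bounded up to $t_{j_0}$, so that optional stopping applies in \eqref{mart}. It gives $\pi_n=P(x)$ and, by induction,
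\begin{align}\label{pij}
\pi_j\le P(x)(j/n)^3(1+C/j),\qquad j_0\le j\le n.
\end{align}

\subparagraph{Step 2}

The process $K^+(X,M)$ vanishes at the start of each waiting period, and $K^+$ and its derivative in $m$ vanish on the diagonal. By It\^o's formula, the expected discounted integral of $\rho$ over the period ending at $t_j\wedge\tau_0$ is $\EE[\ee^{-rt_j}K^+(X_{t_j-},M_{t_j})]$. Adding the costs of the lump sums, we find
\begin{align*}
\EE[S_{t_{j_0}\wedge\tau_0}]=\sum_{j=j_0}^n\EE\big[\ee^{-rt_j}\{K(X_{t_j-},M_{t_j})-K(X_{t_j},M_{t_j})\}\big].
\end{align*}
By \eqref{K}, the term in braces is $\Psi_jj^{-3}[1+O(1/j)]$ for a lump sum that is not shifted, and at most $C\Psi_jj^{-3}$ for a shifted one. By \eqref{pij}, the lump sums that are not shifted contribute at most $P(x)n^{-2}+O(n^{-3}\log n)$. The loss after $t_{j_0}$ is $O(n^{-3})$ by \eqref{tail} and \eqref{pij}, because $W\le CF\le C\Psi_{j_0}$ at that time.

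\subparagraph{Step 3}

It remains to bound the contribution of the shifted lump sums. Fix $\delta\in(0,1)$. Those with $j\le\delta n$ contribute at most $C\delta n^{-2}$ by \eqref{pij}.

Because $b(m)>m$ on $[0,\om)$, there is a sequence $d_n\to0$ with the following properties. Every shifted lump sum with $j>\delta n$ occurs no later than $T:=\tau_{\om-d_n}\wedge t_{\lfloor\delta n\rfloor+1}$, and $X\le\om+d_n$ up to $T$. If $x\le\om-d_n$, there is no such lump sum. Otherwise, $|X-\om|\le d_n$ up to $T$, and Lemma \ref{occ} gives $\EE[T]\le Cd_n^2$. Hence
\begin{align*}
\EE[L_T]=x-\EE[X_T]+\EE\left[\int_0^T\mu(X_t)\dd t\right]\le Cd_n.
\end{align*}
Every lump sum has size at least $c/n$, so the expected number of them up to $T$ is at most $Cnd_n$. Each contributes at most $C(\delta n)^{-3}$, for a total of $o(n^{-2})$. Letting $n\to\infty$ and then $\delta\to0$, we obtain $\limsup n^2\ell_n\le P(x)$.

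\subsection{The Lower Bound}

Fix a small $\delta>0$. In Steps 1--3, we consider minima $m\le\om-\delta$, for which $b(m)-m$ is bounded away from $0$, and parameters $a\ge a_0$, where $a_0$ is large and depends on $\delta$.

\subparagraph{Step 1}

Let $G_a:=a^{-2}\Psi-K$. By \eqref{quad}, for $z\in[m,\om+1]$,
\begin{align*}
\partial_zG_a=a^{-2}\Psi_z-F[w_z(z,b)-1]
\end{align*}
is negative when $|z-b|\ge C/a$, and in particular at $z=m$. When $|z-b|\le C/a$, it is strictly concave in $z$, as $w_{zzz}(b,b)=2\gamma$, and it equals $F\gamma[\omega^2a^{-2}-(z-b)^2]+O(Fa^{-3})$. It thus has exactly two zeros, $z_a^\pm=b\pm\omega/a+O(a^{-2})$. So $G_a$ decreases on $[m,z_a^-]$ and increases on $[z_a^-,z_a^+]$. By \eqref{Psi} and \eqref{K},
\begin{align}\label{extrema}
G_a(z_a^\pm,m)=\Psi(b,m)\,[a^{-2}\pm a^{-3}+O(a^{-4})].
\end{align}
Define $\widehat G_a(z,m):=G_a(z\wedge z_a^+,m)$ and $D_a:=\widehat G_a-K^-$. Then $D_a$ equals $a^{-2}\Psi-K^+$ for $z\le z_a^+$, is constant in $z$ beyond that point, and is $O(Fa^{-2})$. It is $\mathcal C^1$ and piecewise $\mathcal C^2$ in $z$, and
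\begin{align}\label{sub}
(\CL-r)D_a+\rho\ge0.
\end{align}
Indeed, equality holds for $z<z_a^+$. For $z>z_a^+$, the left-hand side is at least $cF/a-CF/a^2$ by \eqref{rho}.

\subparagraph{Step 2}

Let $a_j:=a_0+(1+\delta)j$. We claim that, for $j\ge1$ and every lump sum from $(z,m)$ to $(z',m')$,
\begin{align}\label{jump}
D_{a_j}(z,m)\le\Gamma+D_{a_{j-1}}(z',m').
\end{align}
Write $a=a_j$ and $a'=a_{j-1}$. As $(a')^{-2}\ge a^{-2}+2(1+\delta)a^{-3}$, it follows from \eqref{extrema} that, for $a_0$ large,
\begin{align}\label{gap}
\min\widehat G_{a'}(\cdot,m)=G_{a'}(z_{a'}^-,m)\ge G_a(z_a^+,m).
\end{align}
Suppose first that $z'\ge m$. Then \eqref{jump} reads $\widehat G_a(z,m)\le\widehat G_{a'}(z',m)$. If $z\ge z_a^-$, this follows from \eqref{gap}. If $z<z_a^-$, then $z'\le z<b$, and $G_a(z,m)\le G_a(z',m)\le G_{a'}(z',m)$ because $\Psi\ge0$.

If $z'<m$, apply this case to the move from $(z,m)$ to $(m,m)$. For the move along the diagonal, \eqref{ode} and $\partial_zG_{a'}(u,u)<0$ give
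\begin{align*}
D_{a'}(m,m)-D_{a'}(m',m')=\int_{m'}^m\frac{\Psi_z(u,u)}{(a')^2}\dd u\le\int_{m'}^m[W_z(u,u)-F(u)]\dd u.
\end{align*}
By \eqref{Gamma}, this proves \eqref{jump}.

\subparagraph{Step 3}

Take any control made of at most $n$ lump sums, and let $T:=\tau_{\om-\delta}$, so that $X_T=M_T$. For $t\ge T$, let $j(t)$ be $n$ minus the number of lump sums in $(T,t]$. Near the diagonal, $D_a=a^{-2}\Psi$ and \eqref{mart} applies. Away from it, $M$ is constant between lump sums. By \eqref{sub} and \eqref{jump}, the process $S_t+\ee^{-rt}D_{a_{j(t)}}(X_t,M_t)$ is therefore a submartingale on $[T,\tau_0]$. As $D_a$ is bounded and vanishes at $(0,0)$, Lemma \ref{identity} yields
\begin{align}\label{lowT}
\ell(L)\ge a_n^{-2}\,\EE[\ee^{-rT}P(X_T)].
\end{align}
If $x<\om$, choose $\delta\le\om-x$ and start the same argument at time $0-$. It gives $\ell_n\ge a_n^{-2}P(x)$, and the required bound follows on letting $n\to\infty$ and then $\delta\to0$.

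\subparagraph{Step 4}

Let $x\ge\om$. If $X_T\le\om-2\delta$, the lump sum at $T$ costs at least some $c_\delta>0$, by \eqref{quad} and \eqref{Gamma}. By \eqref{rho} and (c), we may also assume that $\rho(z,m)\ge c_\delta$ whenever $z\ge\om+\delta$ and $m\ge\om-\delta$. Lemmas \ref{identity} and \ref{occ} then give
\begin{align*}
\EE[\ee^{-rT}\mathbf 1_{X_T\le\om-2\delta}]\le\frac{\ell(L)}{c_\delta},\qquad 1-\EE[\ee^{-rT}]=r\,\EE\left[\int_0^T\ee^{-rt}\dd t\right]\le C\delta^2+\frac{r\ell(L)}{c_\delta}.
\end{align*}
Apply these bounds and \eqref{lowT} to controls with loss $\ell_n+o(n^{-2})$, which tends to $0$ by the upper bound. We get
\begin{align*}
\liminf_{n\to\infty}n^2\ell_n\ge\frac{1-C\delta^2}{(1+\delta)^2}\,\min_{[\om-2\delta,\om-\delta]}P.
\end{align*}
The right-hand side tends to $P(\om)$ as $\delta\to0$, and Proposition \ref{square} is proved. \fin

\section{The Cost of Probing}

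We now assume that $\hm>\om$, and we allow a flow of bounded rate in addition to lump sums. Constants in this section may depend on everything except $\eps$, the state, and the control.

\subsection{The Tradeoff between Lump Sums and Speed}

Fix $k\ge0$. For $m\in(\om,\hm)$, let
\begin{align}\label{q}
q(l,m):=\frac{l}{J(m)}+\frac{\sigma^2(m)\,l}{2[R(m)-kl]},\qquad 0\le l<\frac{R(m)}k,
\end{align}
where $R(m)/0:=\infty$. The integral of $q(\cdot,m)$ over this range diverges. For each $\kappa\ge0$, there is thus a unique $\lambda_\kappa(m)$ such that
\begin{align}\label{lambda}
\int_0^{\lambda_\kappa(m)}q(l,m)\dd l=\kappa.
\end{align}
For $\nu\ge0$ with $(\nu,k)\ne(0,0)$, define
\begin{align*}
\Lambda(\nu,k):=\sup_{\kappa\ge0}\left\{\int_{\om}^{\hm}\lambda_\kappa(m)\dd m-\kappa\nu\right\}.
\end{align*}
Here $\kappa$ is the shadow price of a lump sum, and $\lambda_\kappa(m)$ is the cost, at that price, of exploring one unit of distance at level $m$.

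We have $\lambda_\kappa\le\sqrt{2J\kappa}$ and $\lambda_\kappa<R/k$, and the integral of $\lambda_\kappa$ is at least $c\sqrt\kappa$ for small $\kappa$. Hence $0<\Lambda(\nu,k)<\infty$. If $k=0$, then $\lambda_\kappa=2\sqrt\kappa\,(2/J+\sigma^2/R)^{-1/2}$. If $k>0$, then $\lambda_\kappa\uparrow R/k$ as $\kappa\to\infty$. It follows that
\begin{align}\label{ends}
\Lambda(\nu,0)=\frac1\nu\left(\int_{\om}^{\hm}\Big[\frac2J+\frac{\sigma^2}R\Big]^{-1/2}\dd m\right)^2,\qquad\Lambda(0,k)=\frac1k\int_{\om}^{\hm}R\dd m.
\end{align}
When $\nu,k>0$, the supremum is attained, so that $\Lambda(\nu,k)<\Lambda(0,k)$.

\begin{proposition}\label{linear}
Suppose that $\hm>\om$, and let $\nu,k\ge0$ be not both zero.
\begin{itemize}
\item[(i)] Let $(L^\eps)_{\eps>0}$ be controls whose continuous parts have a density at most $k/\eps$ on $[0,\tau_{\om}]$, and whose numbers $N^\eps$ of jumps in $[0,\tau_{\om}]$ satisfy $\limsup_{\eps\to0}\eps\,\EE[N^\eps]\le\nu$. Then
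\begin{align*}
\liminf_{\eps\to0}\,\ell(L^\eps)/\eps\ge\Lambda(\nu,k).
\end{align*}
\item[(ii)] If $\nu>0$, there are controls $L^\eps$ with $\ell(L^\eps)/\eps\to\Lambda(\nu,k)$ whose continuous parts have a density at most $k/\eps$ at all times, and which make at most $\nu/\eps$ jumps in total on every path.
\item[(iii)] Let $L^\eps$ extract $x-\hm$ at time $0$, extract at rate $1/\eps$ until $\tau_{\om}$, and then use reflection. Then $\ell(L^\eps)/\eps\to\Lambda(0,1)$.
\end{itemize}
In particular, $n\ell_n\to\Lambda(1,0)$, which is \eqref{intro}.
\end{proposition}

The control in (iii) is that of \cite[Proposition 7]{DGMV} whenever $x\wedge u^*\le\overline y$. The lower bound (i) restricts the dm only until $\om$ is reached, and limits her lump sums only on average. By (ii), when $\nu>0$, this extra freedom is worth nothing to first order.

\subsection{A Test Function}\label{test}

Let $[y_0,y_1]\subset[\om,\hm]$ and $\kappa>0$. Let $\widetilde R$ and $\widetilde J$ be positive Lipschitz functions on $[y_0,y_1]$, which will be small perturbations of $R$ and $J$. Define $q$ and $\lambda(m)$ by \eqref{q}--\eqref{lambda}, with $(\widetilde R,\widetilde J)$ in place of $(R,J)$, and put
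\begin{align*}
h(m):=\lambda(m)/\widetilde J(m),\qquad Q(m):=q(\lambda(m),m).
\end{align*}
Let $p(\cdot,m)$ solve
\begin{align*}
\tfrac12\sigma^2(m)\,p_u-kp+\widetilde R(m)=0,\qquad p(0,m)=\lambda(m).
\end{align*}
Then $-p_u=2\sigma^{-2}(\widetilde R-kp)=2\sigma^{-2}(\widetilde R-k\lambda)\,\ee^{2ku/\sigma^2}>0$, so $p$ reaches $0$ at some point $H(m)>0$. We set $p:=0$ beyond $H(m)$. The two expressions for $p_u$ give, respectively,
\begin{align}\label{cell}
\int_0^Hp\dd u=\int_0^\lambda\frac{\sigma^2l\dd l}{2(\widetilde R-kl)}=\kappa-\frac{\lambda^2}{2\widetilde J},\qquad\int_0^H\ee^{2ku/\sigma^2}\dd u=Q-h.
\end{align}
By the implicit function theorem, $\lambda$, $h$, $H$, and $Q$ are smooth functions of $(\widetilde R,\widetilde J,\sigma)$. They are thus positive and Lipschitz on $[y_0,y_1]$. Define
\begin{align*}
\Phi(z,m):=\eps\int_{y_0}^m\lambda(y)\dd y+\eps^2\int_0^{(z-m)/\eps}p(u,m)\dd u.
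\end{align*}
This function is $O(\eps)$, and it is $\mathcal C^1$ and piecewise $\mathcal C^2$ in $z$. Near the diagonal, its second term is a smooth function of $z-m$ and of Lipschitz functions of $m$, and it vanishes at $z=m$. So It\^o's formula applies between lump sums. It has no term in $\mathrm dM$, because $\Phi_m(m,m)=\eps\lambda(m)-\eps p(0,m)=0$. When the dm extracts at rate $v$, the drift of $\Phi(X,M)$ is
\begin{align}\label{drift}
\CL\Phi-v\Phi_z=\begin{cases}-\widetilde R(m)+(k-\eps v)\,p+O(\eps)&\text{if } z-m<\eps H(m),\\ 0&\text{if } z-m>\eps H(m).\end{cases}
\end{align}
Finally, if $\om\le m-d\le m\le\hm$, then, by \eqref{Gamma}, a lump sum that lowers the minimum from $m$ to $m-d$ costs
\begin{align}\label{over}
\Gamma(m,d):=\int_{m-d}^m\int_{m-d}^y[U'(u)-1]\dd u\,f(y)\dd y=\tfrac12J(m)d^2+O(d^3).
\end{align}

\subsection{The Lower Bound}

We prove (i). Take $\om<y_0<y_1<\hm$, $\widetilde J:=J$, and $\widetilde R:=R-\delta$ with $0<\delta<R(y_0)$. Extend $\Phi$ by the constant $\eps\int_{y_0}^{y_1}\lambda$ for $m>y_1$, and by $0$ for $m<y_0$.

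\subparagraph{Step 1}

Between lump sums, $\Phi(X,M)$ is continuous, because $X=M$ when $M$ crosses $y_1$. Before $\tau_{y_0}$, we have $\rho\ge R(M)\ge R(y_0)>\delta$ and $\eps v\le k$. By \eqref{drift}, the drift of $S_t+\ee^{-rt}\Phi(X_t,M_t)$ is at least $\ee^{-rt}(\delta-C\eps)$, which is positive for small $\eps$.

\subparagraph{Step 2}

We claim that a lump sum with cost $\Gamma$ lowers $\Phi$ by at most $\Gamma+\eps^2(\kappa+C\eps)$. This is clear if the minimum stays above $y_1$. Otherwise, let $[m-d,m]$, with $d\ge0$, be the part of $[y_0,y_1]$ that the minimum sweeps in the jump. Then $\Gamma\ge\Gamma(m,d)$. By \eqref{cell}, the fall in $\Phi$ is at most
\begin{align*}
\eps^2\left[\kappa-\frac{\lambda(m)^2}{2J(m)}\right]+\eps\int_{m-d}^m\lambda(y)\dd y.
\end{align*}
On $[y_0,y_1]$, both $f$ and $U'-1$ are bounded away from $0$, so that $\Gamma(m,d)\ge cd^2$. Hence $\eps\int_{m-d}^m\lambda\le\Gamma(m,d)$ if $d\ge C\eps$. If $d\le C\eps$, then \eqref{over} gives
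\begin{align*}
\eps\int_{m-d}^m\lambda(y)\dd y-\Gamma(m,d)=\eps\lambda(m)d-\tfrac12J(m)d^2+O(\eps^3)\le\frac{\eps^2\lambda(m)^2}{2J(m)}+O(\eps^3).
\end{align*}
This proves the claim in both cases.

\subparagraph{Step 3}

The process $\Phi(X,M)$ is bounded, equals $\eps\int_{y_0}^{y_1}\lambda$ at time $0-$, and vanishes at $\tau_{y_0}\le\tau_{\om}$. By Steps 1--2 and Lemma \ref{identity},
\begin{align*}
\ell(L^\eps)\ge\eps\int_{y_0}^{y_1}\lambda(m)\dd m-\eps^2(\kappa+C\eps)\,\EE[N^\eps].
\end{align*}
Divide by $\eps$ and let $\eps\to0$. Then let $\delta\to0$, so that $\lambda\to\lambda_\kappa$ uniformly on $[y_0,y_1]$. Finally, let $y_0\downarrow\om$ and $y_1\uparrow\hm$, and take the supremum over $\kappa$. This proves (i). \fin

\subsection{Controls That Attain the Bound}

\noindent\textbf{Proof of (ii).} Fix $\delta\in(0,1)$ and $0<\nu'<\nu''<\nu$. In Section \ref{test}, take $[y_0,y_1]:=[\om,\hm]$, $\widetilde R:=R+\delta$, and $\widetilde J:=J+\delta$. As $\kappa$ runs from $0$ to $\infty$, $Q$ increases continuously from $0$ to $\infty$, uniformly in $m$. We can thus choose $\kappa$ so that $\int_{\om}^{\hm}\mathrm dm/Q(m)=\nu'$.

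The dm first extracts $x-\hm$, at no cost. She then extracts at rate $k/\eps$. Whenever $X-M$ reaches $\eps H(M)$, she takes a lump sum that brings the reserves to $[M-\eps h(M)]\vee\om$. This phase ends at $T:=\tau_{\om}$. Let $N$ be the number of lump sums in $(0,T]$. It is finite, because each of them, except possibly the last, lowers $M$ by at least $c\eps$.

\subparagraph{Step 1}

To count the lump sums, we use
\begin{align*}
\Xi(z,m):=\frac1\eps\int_{\om}^m\frac{\mathrm dy}{Q(y)}+\frac1{Q(m)}\int_0^{(z-m)/\eps}\ee^{2ku/\sigma^2(m)}\dd u.
\end{align*}
We have $\Xi_m(m,m)=0$. Before $T$, both the drift and the diffusion coefficient of $\Xi(X,M)$ are $O(1/\eps)$, as the terms of order $\eps^{-2}$ in the drift cancel. By \eqref{cell}, a lump sum that is not truncated at $\om$ lowers $\Xi$ by $1+O(\eps)$, and it lowers $\Phi$ by
\begin{align*}
\eps^2\big[\kappa-\lambda^2/(2\widetilde J)+\lambda h\big]+O(\eps^3)=\eps^2\big[\kappa+\tfrac12\widetilde Jh^2\big]+O(\eps^3).
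\end{align*}
At most one lump sum is truncated. It changes $\Xi$ by $O(1)$ and $\Phi$ by $O(\eps^2)$, and it costs $O(\eps^2)$.

\subparagraph{Step 2}

Let $\Phi^0:=\Phi-\eps^2\kappa\,\Xi$, which is $O(\eps)$ up to $T$ and vanishes at $(\om,\om)$. Before $T$, we have $\rho=R(M)+O(\eps)$. By \eqref{drift}, the drift of $\Phi^0(X,M)$ is $-R(M)-\delta+O(\eps)\le-\rho-\delta/2$ for small $\eps$. An untruncated lump sum lowers $\Phi^0$ by $\frac12\eps^2(J+\delta)h^2+O(\eps^3)$, which exceeds its cost \eqref{over}. Thus $T$ is integrable, and
\begin{align}\label{phase}
\EE[S_T]+\tfrac\delta2\,\EE[T]\le\Phi^0(\hm,\hm)+O(\eps^2)=\eps\left[\int_{\om}^{\hm}\lambda\dd m-\kappa\nu'\right]+O(\eps^2).
\end{align}
The same argument, started at time $t$, gives $\EE[T-t\mid\mathcal F_t]\le C\eps$ on $\{T>t\}$. Therefore
\begin{align*}
\EE[T^2]=2\int_0^\infty\EE[(T-t)^+]\dd t\le2C\eps\,\EE[T]=O(\eps^2).
\end{align*}

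\subparagraph{Step 3}

It\^o's formula for $\eps\,\Xi(X,M)$ gives
\begin{align*}
(1-C\eps)\,\eps N\le\nu'+C\eps+CT+I_T,
\end{align*}
where $I$ is a continuous martingale with $\langle I\rangle_T\le CT$. By the Burkholder--Davis--Gundy inequality, $\EE[I_T^4]\le C\,\EE[T^2]=O(\eps^2)$. Markov's inequality for $T^2$ and $I_T^4$ then yields $\PP[N\ge\lfloor\nu''/\eps\rfloor]=O(\eps^2)$.

We now complete the control. If $\lfloor\nu''/\eps\rfloor$ lump sums are used in $(0,T]$, the dm stops extracting for good as soon as that count is reached. By \eqref{tail}, this adds $O(\eps^2)$ to the loss. Otherwise she arrives at $(\om,\om)$ with at least $(\nu-\nu'')/\eps-2$ lump sums left. Proposition \ref{square} applies to the initial reserves $\om$, and its control loses a further $O(\eps^2)$. The resulting control $L^\eps$ obeys both restrictions, and \eqref{phase} gives
\begin{align*}
\limsup_{\eps\to0}\,\ell(L^\eps)/\eps\le\sup_{\kappa\ge0}\,\{g_\delta(\kappa)-\kappa\nu'\},
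\end{align*}
where $g_\delta(\kappa)$ is $\int_{\om}^{\hm}\lambda_\kappa\dd m$ computed with $(R+\delta,J+\delta)$.

\subparagraph{Step 4}

The functions $g_\delta$ are continuous and bounded by $C\sqrt\kappa$, uniformly in $\delta$. As $\delta\downarrow0$, they decrease pointwise to the continuous function $g_0$. For $\nu'\ge\nu/2$, the supremum can be restricted to a fixed compact interval, on which the convergence is uniform by Dini's theorem. The bound in Step 3 thus tends to $\Lambda(\nu,k)$ as $\delta\downarrow0$ and $\nu'\uparrow\nu$. A diagonal argument and (i) give (ii). \fin

\noindent\textbf{Proof of (iii).} By (i) with $(\nu,k)=(0,1)$, only an upper bound is needed. Let $C_0$ be the supremum of $W$ on $\{z\le\hm+1\}$. For $\delta>0$ and $d:=z-m\in[0,1]$, set
\begin{align*}
\Theta(z,m):=\eps\int_{\om}^m[R(y)+\delta]\dd y+\eps[R(m)+\delta]\,d+C_0d^3.
\end{align*}
Then $\Theta\ge0$ and $\Theta_m(m,m)=0$. As $\rho\le R(m)+Cd$, we have, for small $\eps$,
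\begin{align*}
\CL\Theta-\eps^{-1}\Theta_z+\rho\le-\delta+C\eps+Cd-2C_0d^2/\eps\le-\delta+O(\eps)<0.
\end{align*}
Stop at the first time at which $X=\om$ or $X-M=1$. In the first case, there is no further loss. In the second, \eqref{tail} bounds the further loss by $C_0\le\Theta(X,M)$. The initial lump sum is free, so that
\begin{align*}
\ell(L^\eps)\le\Theta(\hm,\hm)=\eps\int_{\om}^{\hm}(R+\delta)\dd m.
\end{align*}
As $\delta$ is arbitrary, \eqref{ends} gives (iii). \fin

The two terms in \eqref{q} correspond to two ways of exploring. In each cycle of the control in (ii), the lump sum lowers the minimum by $\eps h$, and the continuous motion lowers it by about $\eps(Q-h)$ on average. For $k=0$ and $\delta\to0$, the share $(Q-h)/Q$ left to the noise is
\begin{align*}
\frac{\sigma^2J}{\sigma^2J+2R}.
\end{align*}
It tends to $1$ at $\om$, where waiting is free, and it is small where $U'$ is close to $1$. Deleting the term $\sigma^2/R$ from \eqref{ends} gives the strictly larger constant $\nu^{-1}(\int\sqrt{J/2}\dd m)^2$, a formula of the type familiar from scalar quantization \cite{GL}.

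\section{Concluding Remarks}

Under the assumptions of \cite{DGMV}, the absence of an optimal control has a measurable price. To come within $\eps$ of the value with lump sums alone, the dm needs asymptotically $\sqrt{P(x\wedge\om)/\eps}$ of them when an optimal control exists, and $\Lambda(1,0)/\eps$ when none does. In the latter case, a loss of order $\eps$ requires a rate or a number of lump sums of order at least $1/\eps$, and $\Lambda(\nu,k)$ describes how one substitutes for the other.

These results are asymptotic, and they hold for fixed initial reserves. We have not studied the transition between the two exponents when the probing interval shrinks with $n$. Nor have we treated continuation values with $U'<1$, for which the second term in \eqref{Gamma} can be negative.

\appendix
\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{occ}.} Let $\chi(z):=[(y+d-z\vee y)^+]^2$. This function is nonincreasing, so extraction can only raise $\chi(X)$. On $(y,\infty)$, it is $\mathcal C^1$ and piecewise $\mathcal C^2$. We have $\CL\chi=0$ above $y+d$. On $(y,y+d)$, we have $\CL\chi\ge\sigma^2-2d|\mu|\ge c>0$ if $d_0$ is small. As $0\le\chi\le d^2$, It\^o's formula up to $t\wedge\tau_y$ bounds the expected time spent in $(y,y+d)$ by $d^2/c$. It remains to let $t\to\infty$. \fin

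\noindent\textbf{Proof of Lemma \ref{corr}.} Let $\theta:=(9F\gamma/4)^{1/3}$ and $s:=\frac23F\gamma\omega^3$, so that $\Psi=s\,e_0+\theta s^{2/3}e_1$. We have $e_0\ge1$, the function $e_1$ has the sign of $z-b(m)$, and the Wronskian $\mathcal W:=e_0\,\partial_ze_1-e_1\,\partial_ze_0$ is positive. Until the last paragraph, these functions are evaluated at $(m,m)$.

For $0<m<\om$ and $P\ge0$, the equation
\begin{align*}
s\,e_0-\theta s^{2/3}|e_1|=P
\end{align*}
has a unique positive root $s(m,P)$, because its left-hand side is convex in $s$, vanishes at $0$, is negative near $0$, and tends to infinity. For $m=0$ and for $m=\om$, set $s(m,P):=P/e_0$. Then $s$ is continuous and, using Young's inequality for the upper bound,
\begin{align}\label{sbounds}
\max\{(\theta|e_1|/e_0)^3,\;P/e_0\}\le s(m,P)\le2P+CF(m).
\end{align}
The first lower bound implies $0<\partial s/\partial P\le3/e_0$. Equation \eqref{ode} becomes
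\begin{align}\label{scalar}
P'=\frac{P\,\partial_ze_0+\theta\,s(m,P)^{2/3}\,\mathcal W}{e_0},\qquad P(0)=0.
\end{align}
By \eqref{sbounds}, $\theta s^{-1/3}\le e_0/|e_1|$ for $0<m<\om$. The right-hand side of \eqref{scalar} is therefore Lipschitz in $P\ge0$, uniformly for $m$ in compact subsets of $[0,\om)$. Extend it to $P<0$ by its value at $P=0$. Then \eqref{scalar} has a unique solution on $[0,\om)$.

For $0<m<\om$, this solution satisfies $-CP^+<P'\le C(P^++F)$. The first inequality shows that $P$ is positive on $(0,\om)$ and bounded away from $0$ near $\om$. The second gives $P\le CF$ by Gronwall's lemma. Thus $P$ extends to a $\mathcal C^1$ solution on $[0,\om]$, with $P(\om)>0$. This proves existence and uniqueness, with $\omega=[3s/(2F\gamma)]^{1/3}$.

By \eqref{sbounds}, $cF\le s(m,P(m))\le CF$ on $(0,\om]$: the lower bound follows from the first term of the maximum near $0$, and from the second elsewhere. Hence $\omega$ lies between positive constants. It is locally Lipschitz by the implicit function theorem, because $b$, $F$, $\gamma$, and $P$ are. Finally, $\Psi(z,m)/e_0(z,m)$ has derivative $\theta s^{2/3}\mathcal W/e_0^2>0$ in $z$, and it is positive at $z=m$. So $\Psi(z,m)>0$ for $z\ge m$. \fin

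\end{document}
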